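\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title{A Sharp Restricted Isometry Theorem for Uniform Sampling of Low-Rank Matrices on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive PCA rests on a restricted isometry property (RIP), which is known to hold when $27\delta^{-2}\nu^2\log(4k/\epsilon)$ nodes are drawn uniformly from each of two graphs. Here $k$ is the bandwidth and $\nu$ the cumulative coherence. We identify the correct coefficient of the logarithm. It is the reciprocal of the large deviation exponent $J$ of the worst \emph{single} band-limited signal. Once $\rho\ge C_\eta\nu^2/\delta^2$, a uniform sample of $\rho$ nodes distorts some band-limited signal by more than $\delta$ with probability at most $k\,e^{-(1-\eta)\rho J(\delta)}$. The exponent $J$ is never smaller than the matrix Chernoff exponent, and it can be larger by an unbounded factor. In the sparse sampling regime, the exponent is optimal on every graph and the factor $k$ is optimal on every vertex-transitive graph. For two such graphs we obtain the exact limit of the RIP constant.
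\end{abstract}

\section{\textbf{Introduction}}

A large data matrix is often smooth along a graph between its rows and along a graph between its columns. The Compressive PCA of Shahid, Perraudin, Puy and Vandergheynst \cite{cpca} exploits this by working on a uniformly sampled submatrix. Their main theorem, built on the one-graph result of \cite{puy}, guarantees that the submatrix retains the norm of every low-rank matrix on the graphs. It derives from the matrix Chernoff inequality \cite{rudelson,tropp}, which remains the standard guarantee for random sampling of a subspace \cite{survey}. This approach has two drawbacks:
\begin{enumerate}
\item It sees the graph only through the coherence, so it treats a union of cliques, a cycle and a hypercube alike.
\item It does not locate the sample size at which the RIP starts to hold on a given graph.
\end{enumerate}

Later work removes the logarithm under extra assumptions. Tikhomirov \cite{tikh} and Abdalla and Zhivotovskiy \cite{az} do so when all signals have a bounded moment of order above four, which excludes localized signals. The inequalities of Brailovskaya and van Handel \cite{bvh} are sharp when their error terms are negligible. In our setting one of these terms has order $\nu^2\log(k)/\rho$, so it is not negligible at the threshold. The solution of the Kadison--Singer problem \cite{mss}, now algorithmic \cite{ej}, needs no logarithm. However, it selects the nodes using the eigenvectors and does not describe a uniform sample.

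\subsection{\textbf{The Problem Statement}}
We keep the sampling scheme of \cite{cpca} and ask: \textit{1) Which property of a graph governs the probability that the RIP fails? 2) How many rows and columns are needed, including the leading constant?}

\subsection{\textbf{Contributions}}

\textbf{1. RIP with the single-signal exponent:} Beyond $C_\eta\nu^2/\delta^2$ samples, preserving all band-limited signals costs, to first order, no more than a union bound over $k$ of them (Theorems \ref{thm:rip} and \ref{thm:one}). No assumption is made on the graphs.

\textbf{2. A matching converse:} For sparse samples the exponent cannot be improved on any graph. On vertex-transitive graphs the RIP has a sharp threshold, which we determine (Theorem \ref{thm:lower} and Corollary \ref{cor:limit}).

\textbf{3. A covering of localized signals:} The main tool is a distribution of test vectors that meets every localized signal with probability almost $1/k$ (Proposition \ref{prop:seed}).

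The closest precedent we know for an exact constant is due to Sen and Vir\'ag \cite{sv}. They expressed the top eigenvalue of a random Toeplitz matrix through an extremal problem for one band-limited function. Their proof uses the decay of the sine kernel, whereas we treat arbitrary subspaces, with no geometry. Our preliminary estimate (Proposition \ref{prop:coarse}) is modelled on the bound of Bandeira and van Handel \cite{bh} for independent entries. Its proof uses creation and annihilation operators, which are applied to matrix concentration in \cite{fock}. Other borrowed ideas are credited where they occur.

\section{\textbf{A Glimpse of the Setting}}

Let $P_{k_r}\in\R^{p\times k_r}$ and $Q_{k_c}\in\R^{n\times k_c}$ hold the first orthonormal Laplacian eigenvectors of the row and column graphs. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

\begin{defn}[\cite{cpca}]
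The low-rank matrices on the two graphs form the set $\mathcal{LR}=\{P_{k_r}ZQ_{k_c}^\top: Z\in\R^{k_r\times k_c}\}$.
\end{defn}

The matrices $M_r$ and $M_c$ select $\rho_r$ rows and $\rho_c$ columns, uniformly without replacement and independently of each other. The RIP is the statement that, for all $Y\in\mathcal{LR}$,
\begin{equation}\label{eq:rip}
(1-\delta)\|Y\|_F^2\le\frac{np}{\rho_r\rho_c}\|M_rYM_c\|_F^2\le(1+\delta)\|Y\|_F^2 .
\end{equation}
Theorem 1 of \cite{cpca} gives \eqref{eq:rip} with probability at least $1-\epsilon$ if
\begin{equation}\label{eq:old}
\rho_\bullet\ge 27\,\delta^{-2}\nu_\bullet^2\log(4k_\bullet/\epsilon),\qquad \bullet\in\{r,c\},
\end{equation}
with $\nu_\bullet$ as defined next.

For one graph, let $U\in\R^{n\times k}$ have orthonormal columns and rows $U_i^\top$. A \emph{signal} is a vector $f=\sqrt n\,Ux$ with $|x|=1$. The cumulative coherence and the largest fourth moment are
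\[
\nu^2=n\max_i|U_i|^2,\qquad \kappa=\max_f\frac1n\sum_if_i^4 .
\]
Note that $f_i^2\le\nu^2$, $\kappa\le\nu^2$ and $k\le\nu^2$. For a uniform set $\Omega$ of $\rho$ nodes put $\Gamma=\frac n\rho\sum_{i\in\Omega}U_iU_i^\top$. Subscripts $r,c$ refer to $U=P_{k_r}$ and $U=Q_{k_c}$. The middle term of \eqref{eq:rip} equals $\tr(Z^\top\Gamma_rZ\Gamma_c)$, so the smallest valid $\delta$ is
\[
\delta^*=\|\Gamma_r\otimes\Gamma_c-I\| .
\]

\section{\textbf{Sharp RIP for low-rank matrices on graphs}}

Let $h(t)=e^t-1-t$ and $\phi(t)=(1+t)\log(1+t)-t$.

\begin{defn}
(\textbf{Graph sampling exponent}). For $\delta>0$,
\[
J(\delta)=\min_f\ \sup_{\tau\ge0}\Big[\tau\delta-\frac1n\sum_ih(\tau f_i^2)\Big],
\]
where the minimum is over all signals.
\end{defn}

The supremum is the scalar Chernoff exponent, per sampled node, for the event that a Poisson sample overestimates the energy of $f$ by the factor $1+\delta$. Thus $J$ involves one signal at a time.

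\begin{thm}\label{thm:rip}
(\textbf{Sharp RIP}). For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Let $\delta,\epsilon\in(0,1)$, and let $\delta_r,\delta_c>0$ satisfy $(1+\delta_r)(1+\delta_c)\le1+\delta$. Then \eqref{eq:rip} holds for all $Y\in\mathcal{LR}$ with probability at least $1-\epsilon$ if, for $\bullet\in\{r,c\}$,
\begin{equation}\label{eq:new}
\rho_\bullet\ge\max\Big\{(1+\eta)\frac{\log(2k_\bullet/\epsilon)}{J_\bullet(\delta_\bullet)},\ C_\eta\frac{\nu_\bullet^2}{\delta_\bullet^2}\Big\}.
\end{equation}
\end{thm}

This is a consequence of the following one-graph statement.

\begin{thm}\label{thm:one}
For each $\eta\in(0,1)$ there is $C_\eta$ such that, for every $U$, every $\delta\in(0,1)$ and $C_\eta\nu^2/\delta^2\le\rho\le n$,
\[
\Pb\big(\|\Gamma-I\|>\delta\big)\le k\,e^{-(1-\eta)\rho J(\delta)} .
\]
\end{thm}
\begin{proof}
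Both theorems are proved in Appendix \ref{app:main}.
\end{proof}

For comparison, the matrix Chernoff bound is $2k\,e^{-\rho\phi(\delta)/\nu^2}$. A net argument reaches the exponent $J$, but with $e^{O_\eta(k)}$ in place of $k$. The next lemma makes $J$ explicit.

\begin{lemma}\label{lem:J}
For $\delta>0$ and $0<a\le1$ we have $a^2J(\delta)\le J(a\delta)\le aJ(\delta)$. For $\delta\le1$ we have $J(\delta)\ge\phi(\delta)/\nu^2\ge\delta^2/(3\nu^2)$ and
\[
2\kappa\le\frac{\delta^2}{J(\delta)}\le\min\Big\{2\kappa+\frac{2\delta\nu^2}3,\ \frac{2\nu^2}{\log(1+\nu^2/\kappa)}\Big\}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:J}.
\end{proof}

With $\delta_r=\delta_c=\sqrt{1+\delta}-1$, the coefficient $1/J_\bullet(\delta_\bullet)$ is always below $14\nu_\bullet^2/\delta^2$, against $27\nu_\bullet^2/\delta^2$ in \eqref{eq:old}. It is much smaller when $\kappa\ll\nu^2$. We now show that it is the correct coefficient.

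Call $U$ \emph{transitive} if its range is invariant under a transitive group of permutations of the nodes. This holds for every vertex-transitive graph whose $k$th and $(k+1)$th Laplacian eigenvalues differ.

\begin{thm}\label{thm:lower}
(\textbf{Converse}). For each $\eta\in(0,1)$ there is $C_\eta$ such that the following holds. Let $\delta\in(0,1)$, $\rho\ge C_\eta\nu^2/\delta^2$ and
\begin{equation}\label{eq:sparse}
J(\delta)\le\frac{\delta^2}{C_\eta},\qquad \frac\rho n\,e^{4\nu^2J(\delta)/\delta}\le\frac\delta{C_\eta}.
\end{equation}
Then $\Pb(\lambda_{\max}(\Gamma)>1+\delta)\ge e^{-(1+\eta)\rho J(\delta)}$. If $U$ is transitive,
\[
\Pb\big(\lambda_{\max}(\Gamma)>1+\delta\big)\ge\frac{1-\eta}{1+k^{-1}e^{(1+\eta)\rho J(\delta)}} .
\]
\end{thm}

We call \eqref{eq:sparse} the sparse sampling regime. Its first condition is automatic if $\rho J(\delta)\le k$, that is, unless the failure probability is exponentially small in $k$. The second makes the effect of drawing without replacement negligible.

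\begin{cor}\label{cor:limit}
(\textbf{Limit of the RIP constant}). Fix $\delta_r,\delta_c\in(0,1)$ and $a>0$. Consider a sequence of transitive pairs with $\rho_r\le p^{1-a}$, $\rho_c\le n^{1-a}$ and
\[
k_\bullet\to\infty,\qquad \frac{\rho_\bullet}{k_\bullet}\to\infty,\qquad \frac{\rho_\bullet J_\bullet(\delta_\bullet)}{\log k_\bullet}\to1 .
\]
Then $\delta^*\to(1+\delta_r)(1+\delta_c)-1$ in probability.
\end{cor}
\begin{proof}
Both results are proved in Appendix \ref{app:lower}.
\end{proof}

The second term of \eqref{eq:new} also has the right order in mean square. Indeed, a transitive $U$ has $\nu^2=k$ and $\E(\Gamma-I)^2=\frac{(n-\rho)(k-1)}{(n-1)\rho}I$.

Here are three examples. All have $\nu^2=k$, so \eqref{eq:old} does not distinguish them.

\textbf{Clusters:} For $k$ disjoint cliques of equal size, the indicator of one clique shows that $J=\phi/k$. Here the matrix Chernoff exponent is exact.

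\textbf{Cycle:} For odd $k\to\infty$ and $n>2k$, one has $\kappa/k\to0.6869\ldots$ \cite{grr,sv}. For large $k$, the one-graph threshold $\log(k)/J(\delta)$ therefore lies between $1.37$ and $1.38+2\delta/3$ times $\delta^{-2}k\log k$. The matrix Chernoff constant is at least $2$.

\textbf{Hypercube:} For polynomials of degree at most $d$ on $\{-1,1\}^D$, Bonami's inequality \cite{bonami} gives $\kappa\le9^d$. If $1\le d\le D/81$, then $k\ge81^d$ and $\kappa\le\sqrt k$. Hence $O(k/\delta^2)$ nodes suffice for $\epsilon=1/k$, with a constant independent of $d$ and $D$.

\section{\textbf{From One Signal to All Signals}}\label{sec:steps}

We prove Theorem \ref{thm:one} in a Poisson model. Put $\theta=\rho/n$, $u_i=U_i/\sqrt\theta$ and $A_i=u_iu_i^\top$, so that $\theta\sum_iA_i=I$ and $\Gamma=\sum_{i\in\Omega}A_i$. Fix a sign $\varsigma=\pm1$. A \emph{Poisson matrix} of rate $\theta'\le\theta$ is
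\[
X=\varsigma\sum_i(N_i-\theta')A_i,
\]
where the $N_i$ are independent Poisson variables of mean $\theta'$. We regard $N_i$ as the number of sample points at node $i$.

For a unit vector $x$ let $H_x(\beta)=\theta\sum_ih(\beta\ip{u_i}{x}^2)$. Then $\rho J(\ell)=\min_x\sup_{\beta\ge0}[\beta\ell-H_x(\beta)]$. Fix $\eta\in(0,1/20)$ and a level $\ell\in(0,1)$, and set
\[
\omega=\frac{\nu^2}{\rho\ell^2},\qquad q=\lfloor\rho J(\ell)\rfloor .
\]
We assume $\omega\le1/12$ and $k\le e^q$. Appendix \ref{app:J} shows that, for every unit $x$ and every Poisson matrix $X$,
\begin{gather}
|u_i|^2\le\omega\ell^2,\qquad q\omega\ge1/4,\qquad H_x(q/\ell)\le q,\label{eq:facts}\\
\Pb(x^\top Xx\ge\ell)\le e^{-q}.\label{eq:scalar}
\end{gather}
The passage from \eqref{eq:scalar} to all $x$ takes three steps.

\subsection{\textbf{Step 1: A bound up to constants}}

\begin{prop}\label{prop:coarse}
Let $v_1,\dots,v_n\in\R^k$ and $R>0$ satisfy $|v_i|^2\le R$, $\theta'\sum_i|v_i|^2v_iv_i^\top\preceq R^2I$, and
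\[
\theta'\sum_ih\big(q\ip{v_i}{x}^2/R\big)\le q\quad\text{for all unit }x .
\]
Then $\E\|\sum_i(N_i-\theta')v_iv_i^\top\|^{2q}\le k(333R)^{2q}$.
\end{prop}
\begin{proof}
See Appendix \ref{app:coarse}.
\end{proof}

Put $C_0=333e^2$. By Markov's inequality, the norm above exceeds $C_0R$ with probability at most $ke^{-4q}\le e^{-3q}$. Taking $v_i=u_i$ and $R=\ell$ shows that every Poisson matrix satisfies
\begin{equation}\label{eq:coarse}
\Pb(\|X\|>C_0\ell)\le e^{-3q}.
\end{equation}

\subsection{\textbf{Step 2: Covering the peaked signals}}

Call a unit vector $y$ \emph{$L$-peaked} if $H_y(Lq/\ell)>q$. For small $\omega$, Step 1 shows that a subspace without such vectors is distorted by at most $C_0\ell/L$ with high probability. So the peaked vectors are the ones to cover.

\begin{prop}\label{prop:seed}
Let $L\ge5$ and $\gamma=e^{-3L}$, and let $\omega$ be sufficiently small in terms of $L,\eta$. There is a measure $\varpi$ of mass at most one on the unit sphere such that every $L$-peaked $y$ satisfies
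\[
\varpi\{\xi:\ip{\xi}{y}\ge\gamma\}\ge e^{-\eta q}/k .
\]
\end{prop}
\begin{proof}
See Appendix \ref{app:seed}.
\end{proof}

\subsection{\textbf{Step 3: Improving a test vector}}

A correlation $\gamma$ is too weak for a direct use of \eqref{eq:scalar}. We improve $\xi$ by a noisy power method, in the spirit of \cite{hp}, that uses only a small part of the sample. We then test the result on the remaining part. Let $\Pi(X)$ be the spectral projection of $X$ onto $[(1+4\eta)\ell,\infty)$.

\begin{prop}\label{prop:power}
Let $\gamma\in(0,1)$, and let $\omega$ be sufficiently small in terms of $\gamma,\eta$. For every Poisson matrix $X$ and fixed unit $\xi$,
\[
\Pb\big(|\Pi(X)\xi|\ge\gamma,\ \|X\|\le C_0\ell\big)\le4e^{-q}.
\]
\end{prop}
\begin{proof}
See Appendix \ref{app:power}.
\end{proof}

\section{\textbf{Conclusion}}

The coherence accounts for a sample size of order $\nu^2/\delta^2$, with no logarithm. The coefficient of the logarithm is set by the worst single signal. For sparse samples of transitive graphs, this gives the exact threshold whenever the logarithmic term dominates. Every recovery guarantee that assumes only \eqref{eq:rip}, such as that of the ideal decoder of \cite{cpca}, now holds under \eqref{eq:new}.

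Two limitations remain. Our constant $C_\eta$ is very large, so the gain is asymptotic. For graphs without symmetry, we locate the factor in front of the exponential only between $1$ and $k$.

\onecolumn
\appendix

\subsection{Proof of Lemma \ref{lem:J} and of \eqref{eq:facts}, \eqref{eq:scalar}}\label{app:J}

Comparing power series gives, for $t\ge0$ and $0\le a\le1$,
\begin{equation}\label{eq:h}
h(at)\le a^2h(t),\qquad t^2\le2h(t)\le th'(t),\qquad t^2e^{t/2}\le3h(t),\qquad h(-t)\le h(t).
\end{equation}
The supremum defining $J$ is lower semicontinuous in $f$, so the minimum exists. For each $f$ the supremum is convex in $\delta$ and vanishes at $0$, which gives $J(a\delta)\le aJ(\delta)$. Replacing $\tau$ by $a\tau$ gives $J(a\delta)\ge a^2J(\delta)$. Using $h(t)\ge t^2/2$ for a signal that attains $\kappa$ gives $J(\delta)\le\delta^2/(2\kappa)$.

As in Bennett's inequality, $h(\tau f_i^2)\le f_i^4\nu^{-4}h(\tau\nu^2)$. Hence $J(\delta)\ge\kappa'\nu^{-4}\phi(\nu^2\delta/\kappa')$ for every $\kappa'\ge\kappa$. The choice $\kappa'=\nu^2$ gives $J\ge\phi/\nu^2$. The remaining bounds follow with $\kappa'=\kappa$ from $\phi(t)\ge t^2/(2+2t/3)$, $\phi(t)\ge\frac t2\log(1+t)$ and $\log(1+\delta t)\ge\delta\log(1+t)$.

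The first claim of \eqref{eq:facts} is the definition of $\nu$. The second follows from $\rho J(\ell)\ge1/(3\omega)$ and $\omega\le1/12$. For each $x$ there is $\beta$ with $\beta\ell-H_x(\beta)\ge q$. Then $\beta\ge q/\ell$ and $H_x(\beta)/\beta\le\ell$. Since $H_x(\beta)/\beta$ is increasing, $H_x(q/\ell)\le q$. Finally, $\log\E e^{\beta x^\top Xx}=\theta'\sum_ih(\varsigma\beta\ip{u_i}{x}^2)\le H_x(\beta)$, which gives \eqref{eq:scalar}. \qed

\subsection{A leave-one-out inequality}

For a multiset $S$ of indices, $|S|$ and sums over $S$ count multiplicities, and $S\pm i$ adds or removes one copy of $i$. The next lemma applies a stability argument, as in \cite{be}, to a regularized likelihood related to Tyler's estimator \cite{tyler}.

\begin{lemma}\label{lem:loo}
Let $v_1,\dots,v_n\in\R^k$. To each multiset $T$ one can attach $W_T\succeq0$ with $\tr W_T\le|T|$ such that, with $w_i(T)=2|v_i|^2+2v_i^\top W_Tv_i$,
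\[
\Big|\sum_{i\in S}c_iv_i\Big|^2\le\sum_{i\in S}w_i(S-i)\,c_i^2\qquad\text{for all multisets $S$ and all reals }c_i .
\]
\end{lemma}

\begin{proof}
Zero vectors may be ignored. Put $F_S(\Sigma)=\sum_{i\in S}\log(v_i^\top\Sigma v_i)$. The function $F_S(\Sigma)+\log\det\Sigma-\tr\Sigma$ is strictly concave on $\Sigma\succ0$ and tends to $-\infty$ at the boundary and at infinity. Its maximizer $\Sigma_S$ satisfies
\begin{equation}\label{eq:kkt}
\sum_{i\in S}\frac{v_iv_i^\top}{v_i^\top\Sigma_Sv_i}+\Sigma_S^{-1}=I .
\end{equation}
Thus $W_S=\Sigma_S-I\succeq0$. Multiplying \eqref{eq:kkt} by $\Sigma_S$ and taking traces gives $\tr W_S=|S|$.

Let $S=T+i$ and $a=v_i^\top\Sigma_Sv_i/v_i^\top\Sigma_Tv_i$. Subtract \eqref{eq:kkt} for $T$ from \eqref{eq:kkt} for $S$, and take the trace inner product with $\Sigma_S-\Sigma_T$. Concavity gives $\ip{\nabla F_T(\Sigma_S)-\nabla F_T(\Sigma_T)}{\Sigma_S-\Sigma_T}\le0$. Therefore
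\[
\sum_j\frac{(\mu_j-1)^2}{\mu_j}=\ip{\Sigma_T^{-1}-\Sigma_S^{-1}}{\Sigma_S-\Sigma_T}\le1-\frac1a,
\]
where the $\mu_j$ are the eigenvalues of $\Sigma_T^{-1/2}\Sigma_S\Sigma_T^{-1/2}$. The largest $\mu_j$ is at least $a$. If $a>1$, it follows that $(a-1)^2\le a-1$. So $a\le2$ in all cases, that is, $v_i^\top\Sigma_Sv_i\le w_i(S-i)$. Now \eqref{eq:kkt} gives $\sum_{i\in S}v_iv_i^\top/w_i(S-i)\preceq I$. The matrix with columns $v_i/\sqrt{w_i(S-i)}$ thus has norm at most one, which is the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:coarse}}\label{app:coarse}

Scale so that $R=1$. Within this proof write $\theta$ for $\theta'$, and put $A_i=v_iv_i^\top$, $A_S=\sum_{i\in S}A_i$ and $X=\sum_i(N_i-\theta)A_i$. By convexity of $h$,
\begin{equation}\label{eq:mixed}
\theta\sum_ih(v_i^\top Wv_i)\le q\qquad\text{whenever }W\succeq0,\ \tr W\le q .
\end{equation}

\textbf{Orthogonal expansion.} Let $\chi_j$ be the monic Charlier polynomial of degree $j$, divided by $j!$. These polynomials are orthogonal for the Poisson law of mean $\theta$, with
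\[
\E\chi_j^2=\theta^j/j!,\qquad (N-\theta)\chi_j=(j+1)\chi_{j+1}+j\chi_j+\theta\chi_{j-1}.
\]
Write an $\R^k$-valued polynomial as $\sum_S\psi(S)\prod_i\chi_{S_i}(N_i)$, where $S_i$ is the multiplicity of $i$ in $S$. Its squared $L^2$ norm is $\sum_Sm(S)|\psi(S)|^2$ with $m(S)=\theta^{|S|}/\prod_iS_i!$. Multiplication by $X$ acts on $\psi$ as $B+B^*+D$, where
\[
B\psi(S)=\sum_{i\in S}A_i\psi(S-i),\qquad B^*\psi(S)=\theta\sum_iA_i\psi(S+i),\qquad D\psi(S)=A_S\psi(S).
\]
The operators $B$ and $B^*$ are adjoint, because $(T_i+1)m(T+i)=\theta m(T)$.

\textbf{A weight.} Let $g$ be a standard Gaussian vector in $\R^k$, and put
\[
\varphi_S(g)=\Big(1+\frac{g^\top A_Sg}{192q}\Big)^{2q},\qquad\Phi(S)=\E\varphi_S(g),\qquad\|\psi\|_a^2=\sum_Sm(S)\Phi(S)^a|\psi(S)|^2 .
\]
The function $\Phi$ is increasing and $\Phi(\emptyset)=1$. Since $\E g_1^{4q}\ge(2q)!\ge(2q/e)^{2q}$, we have $\Phi(S)\ge(\|A_S\|/300)^{2q}$. Hence
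\begin{equation}\label{eq:D}
\|D\psi\|_{a-1/q}\le300\|\psi\|_a .
\end{equation}
We claim that, for $|T|\le q$ and every unit $y$,
\begin{equation}\label{eq:claim}
\theta\sum_iw_i(T)\,\Phi(T+i)\ip{v_i}{y}^2\le260\,\Phi(T).
\end{equation}
Write $g=g'+g''$, where $g'$ is the projection of $g$ onto the span of $\{v_j:j\in T\}$. Then $\varphi_T$ depends only on $g'$. Put $b=\max\{1,|g'|^2/(8q)\}$ and $x=g'/\sqrt{8b}$, so that $|x|^2\le q$. From $\ip{v_i}{g}^2\le16b\ip{v_i}{x}^2+2\ip{v_i}{g''}^2$ we get
\[
\varphi_{T+i}(g)\le\varphi_T(g')\,b^{2q}\exp\Big(\tfrac16\ip{v_i}{x}^2+\tfrac1{48}\ip{v_i}{g''}^2\Big).
\]
Integrating over $g''$ and using $|v_i|\le1$ gives $\Phi(T+i)\le2\,\E[\varphi_Tb^{2q}e^{\ip{v_i}{x}^2/6}]$.

Next, $b^{2q}\le1+e^{|g'|^2/4-2q}$. As $g'$ lives in dimension at most $q$, a change of variables gives
\[
\E[\varphi_T(g')e^{|g'|^2/4}]\le2^{q/2}\,\E\varphi_T(\sqrt2g')\le2^{5q/2}\Phi(T)\le e^{2q}\Phi(T).
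\]
Thus $\E[\varphi_Tb^{2q}]\le2\Phi(T)$.

Finally, fix $x$ and let $t_i=v_i^\top(W_T+xx^\top+qyy^\top)v_i/3$. Then $w_i(T)\le2|v_i|^2+6t_i$, $\ip{v_i}{x}^2\le3t_i$ and $\ip{v_i}{y}^2\le3t_i/q$. Using $2(e^{t/2}-1)\le te^{t/2}$, \eqref{eq:h} and \eqref{eq:mixed},
\[
\theta\sum_iw_i(T)e^{\ip{v_i}{x}^2/6}\ip{v_i}{y}^2\le2\theta\sum_i|v_i|^2\ip{v_i}{y}^2+\frac{21\theta}q\sum_it_i^2e^{t_i/2}\le65 .
\]
These three estimates prove \eqref{eq:claim}.

\textbf{Iteration.} Let $\psi$ be supported on multisets of size at most $q$, and let $|a|\le1$. By Lemma \ref{lem:loo},
\[
\|B\psi\|_a^2\le\sum_Tm(T)\,\theta\sum_i\Phi(T+i)^aw_i(T)\ip{v_i}{\psi(T)}^2\le260\|\psi\|_a^2 .
\]
The last step uses $\Phi(T+i)^a\le\Phi(T)^{a-1}\Phi(T+i)$ and \eqref{eq:claim}. The norms $\|\cdot\|_a$ and $\|\cdot\|_{-a}$ are dual, so $B^*$ obeys the same bound. With \eqref{eq:D} and $\Phi\ge1$ we obtain $\|X\psi\|_{a-1/q}\le333\|\psi\|_a$. Apply this $q$ times, starting from a constant unit vector $z$ and $a=1$. The result is $\E|X^qz|^2\le333^{2q}$. Summing over an orthonormal basis gives $\E\tr X^{2q}\le k\cdot333^{2q}$. \qed

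\subsection{Proof of Proposition \ref{prop:seed}}\label{app:seed}

Put $v_i=\sqrt{q/\ell}\,u_i$ and $\alpha=\eta/(6L)$. By \eqref{eq:facts} and \eqref{eq:h}, for every unit $x$,
\begin{equation}\label{eq:v}
|v_i|^2\le q\omega\ell,\qquad\theta\sum_i\ip{v_i}{x}^2=\frac q\ell,\qquad\theta\sum_ih(\ip{v_i}{x}^2)\le q,\qquad\theta\sum_i\ip{v_i}{x}^4\le2q .
\end{equation}

\textbf{Construction of $\varpi$.} For a tuple $\mathbf i=(i_1,\dots,i_m)$, let $K_{\mathbf i}$ be the product of the matrices $v_{i_j}v_{i_j}^\top$, averaged over all $m!$ orders. Then $K_{\mathbf i}z=\frac1m\sum_jv_{i_j}\ip{v_{i_j}}{K_{\mathbf i\setminus j}z}$, where $\mathbf i\setminus j$ omits the $j$th entry. By \eqref{eq:v} and Cauchy--Schwarz, the weights of Lemma \ref{lem:loo} satisfy $\theta\sum_iw_i(T)v_iv_i^\top\preceq(2q^2\omega+4q|T|)I$. Hence $E_m(z)=\theta^m\sum_{\mathbf i}|K_{\mathbf i}z|^2$ obeys
\[
E_m(z)\le\frac{2q^2\omega+4q(m-1)}m\,E_{m-1}(z).
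\]
For each $t\in\{1,2,4,\dots\}$ with $t\le\alpha q$, take $m=\lceil\alpha q/t\rceil$, so that $\alpha q\le mt\le2\alpha q$. If $\omega\le\alpha/2$, then for unit $z$,
\begin{equation}\label{eq:Em}
E_m(z)\le\frac{(2q^2\omega+4qm)^m}{m!}\le(14qt)^m .
\end{equation}
So $\mu_t(\mathbf i)=\theta^m\|K_{\mathbf i}\|_F^2/(k(14qt)^m)$ has total mass at most one. Define $\varpi$ in three stages. Choose $t$ with weight $1/(2t)$. Choose $\mathbf i$ with weight $\mu_t(\mathbf i)$. Choose $\xi$ uniformly from a $1$-net, of size at most $3^m$, of the unit sphere of the span of $v_{i_1},\dots,v_{i_m}$.

\textbf{Choice of a scale.} Let $y$ be $L$-peaked, and put $t_i=\ip{v_i}{y}^2$ and $c_0=e^{-L}/2$. If $t_i<c_0\ell$, then $h(Lt_i)\le e^Lt_i^2\le\ell t_i/2$. These indices contribute at most $q/2$ to $\theta\sum_ih(Lt_i)>q$. Divide the others into $\mathcal I_1=\{i:c_0\ell\le t_i<1\}$ and $\mathcal I_t=\{i:t/2\le t_i<t\}$ for $t=2,4,\dots$. Some class $\mathcal I=\mathcal I_t$ contributes at least $q/(4t)$. It is nonempty, so $t\le\max\{1,2q\omega\}\le4q\omega\le\alpha q$ for small $\omega$. On $\mathcal I$ we have $t_i\ge c_0\ell t$, $t\le1+2t_i$ and $h(Lt_i)\le(t_i/t)^2e^{Lt}$. Therefore
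\begin{equation}\label{eq:Z}
Z:=\theta\sum_{i\in\mathcal I}t_i^2\ge\tfrac14qt\,e^{-Lt}\ge14qt\,e^{-2Lt}.
\end{equation}
Let $\pi$ be the probability measure $\pi_i=\theta t_i^2/Z$ on $\mathcal I$. Call $\mathbf i\in\mathcal I^m$ \emph{good} if the projection of $y$ onto the span of $v_{i_1},\dots,v_{i_m}$ has norm at least $2\gamma$, and \emph{bad} otherwise.

\textbf{Bad tuples are rare.} Draw $i_1,\dots,i_m$ independently from $\pi$. Let $z_j$ be the projection of $y$ onto the span of the first $j$ vectors, with $z_0=0$. Call step $j$ \emph{poor} if $|z_{j-1}|<2\gamma$ and $\ip{v_{i_j}}{z_{j-1}}^2\ge t_{i_j}/4$. If the choice $i_j=i$ makes step $j$ poor, then $z_{j-1}\ne0$, and $x=z_{j-1}/|z_{j-1}|$ satisfies $\ip{v_i}{x}^2\ge at_i$ with $a=e^{6L}/16$. By \eqref{eq:h},
\[
h(\ip{v_i}{x}^2)\ge\tfrac13a^2t_i^2e^{at_i/2}\ge t_i^2e^{8L(1+2t_i)}\ge t_i^2e^{8Lt}.
\]
By \eqref{eq:v} and \eqref{eq:Z}, a step is thus poor with conditional probability at most $qe^{-8Lt}/Z\le e^{-6Lt}$.

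In a bad tuple every $|z_j|$ is below $2\gamma$. Each step that is not poor then gives
\[
|z_j|^2-|z_{j-1}|^2\ge\frac{\ip{v_{i_j}}{y-z_{j-1}}^2}{|v_{i_j}|^2}\ge\frac{t_{i_j}}{4q\omega\ell}\ge\frac{c_0t}{4q\omega}.
\]
If there were $m/2$ such steps, we would have $|z_m|^2\ge c_0\alpha/(8\omega)$, which exceeds $1$ for small $\omega$. So a bad tuple has at least $m/2$ poor steps, and $\pi^{\otimes m}(\text{bad})\le2^me^{-3Ltm}$.

\textbf{Good tuples have large weight.} By Jensen's inequality for the spectral measure of $y$,
\[
\sum_{\mathbf i\in\mathcal I^m}\theta^mt_{i_1}\cdots t_{i_m}\;y^\top K_{\mathbf i}y=y^\top\Big(\theta\sum_{i\in\mathcal I}t_iv_iv_i^\top\Big)^my\ge Z^m .
\]
By Cauchy--Schwarz, \eqref{eq:Em} and \eqref{eq:Z}, the bad tuples contribute at most
\[
\big(Z^m\pi^{\otimes m}(\text{bad})\,E_m(y)\big)^{1/2}\le Z^m(2e^{-Lt})^{m/2}\le Z^m/2 .
\]
The good tuples contribute at most $\big(Z^m\,k(14qt)^m\mu_t(\text{good})\big)^{1/2}$. Hence $\mu_t(\text{good})\ge e^{-2Ltm}/(4k)$.

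For a good tuple, a net point $\xi$ within distance $1$ of $z_m/|z_m|$ has $\ip{\xi}{y}=\ip{\xi}{z_m}\ge|z_m|/2\ge\gamma$. Therefore
\[
\varpi\{\xi:\ip{\xi}{y}\ge\gamma\}\ge\frac{3^{-m}e^{-2Ltm}}{8tk}\ge\frac{e^{-3Ltm}}k\ge\frac{e^{-\eta q}}k .
\]
This proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:power}}\label{app:power}

\textbf{Thinning.} Mark each point of a Poisson matrix $X$ independently with probability $s$. The marked and unmarked points define independent Poisson matrices $X^\sharp$ and $X-X^\sharp$, of rates $s\theta'$ and $(1-s)\theta'$. Condition on the points, and suppose that $\|X\|\le C_0\ell$. For $z$ chosen independently of the marks, $(X^\sharp-sX)z$ is a sum of independent centered vectors. Its mean square is at most $\sum_iN_i|u_i|^2\ip{u_i}{z}^2\le(1+C_0)\omega\ell^2|z|^2$. So, conditionally,
\begin{equation}\label{eq:thin}
\Pb\big(|(X^\sharp-sX)z|>\omega^{1/4}\ell|z|\big)\le(1+C_0)\sqrt\omega .
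\end{equation}

\textbf{The test vector.} Choose an integer $d\ge1$ with $\gamma^{1/d}(C_0+1+4\eta)\ge C_0+1+3\eta$. Choose $s$ with $(1-s)^d(1+3\eta)=1+2\eta$. Both depend only on $\gamma$ and $\eta$. Perform $d$ independent markings with probability $s$. Let $X_j$ be the Poisson matrix of the points carrying mark $j$, and $X_0$ that of the points carrying no mark. Then $X_0$ is independent of $(X_1,\dots,X_d)$, and hence of
\[
\tilde z=V_d\cdots V_1\xi,\qquad V_j=C_0I+X_j/(s\ell).
\]

Let $\mathcal E$ be the event in the proposition, and condition on points for which it holds. Put $V=C_0I+X/\ell$ and $z=V^d\xi$. Then $0\preceq V\preceq2C_0I$ and $\gamma\le|z|\le(2C_0)^d$. By Jensen's inequality,
\[
\frac{z^\top Vz}{|z|^2}=\frac{\xi^\top V^{2d+1}\xi}{\xi^\top V^{2d}\xi}\ge(\xi^\top V^{2d}\xi)^{1/(2d)}\ge\gamma^{1/d}(C_0+1+4\eta).
\]
Thus $z^\top Xz\ge(1+3\eta)\ell|z|^2$.

Apply \eqref{eq:thin} to each $X_j$ with the vector $V_{j-1}\cdots V_1\xi$. Apply it also to $X_0$, a thinning with probability $(1-s)^d$, with the vector $z$. With conditional probability at least $1-(d+1)(1+C_0)\sqrt\omega\ge1/2$, we get
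\[
|\tilde z-z|\le(2C_0+\omega^{1/4}/s)^d-(2C_0)^d,\qquad z^\top X_0z\ge(1+2\eta-\omega^{1/4})\ell|z|^2 .
\]
If also $\|X_0\|\le C_0\ell$ and $\omega$ is small, then $\tilde z\ne0$ and $\tilde z^\top X_0\tilde z\ge\ell|\tilde z|^2$. By independence and \eqref{eq:scalar}, this last event has unconditional probability at most $e^{-q}$. With \eqref{eq:coarse} we obtain $\frac12\Pb(\mathcal E)\le e^{-q}+e^{-3q}$. \qed

\subsection{Proof of Theorems \ref{thm:rip} and \ref{thm:one}}\label{app:main}

Use the setting of Section \ref{sec:steps} with $\ell=\delta/(1+7\eta)$. Taking $C_\eta$ large makes $\omega$ as small as we wish in terms of $\eta$.

\textbf{The Poisson model.} Let $X$ have rate $\theta$. Define $s$ by $(1-s)(1+6\eta)=1+5\eta$, and put $L=2C_0/s$. Mark the points with probability $s$, and set $X'=X-X^\sharp$ and $\Pi=\Pi(X')$.

Let $\mathcal B$ be the event that $\mu:=\lambda_{\max}(X)\ge(1+6\eta)\ell$ and $\|X\|\le C_0\ell$. On $\mathcal B$, take a unit eigenvector $x$ of $X$ for $\mu$. By \eqref{eq:thin}, with conditional probability at least $1/2$,
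\[
|X^\sharp x-s\mu x|=|X'x-(1-s)\mu x|\le\omega^{1/4}\ell .
\]
Since $(1-s)\mu\ge(1+5\eta)\ell$, this gives $|(I-\Pi)x|\le\omega^{1/4}/\eta$. If also $\|X^\sharp\|\le C_0\ell$, then
\[
\|\Pi X^\sharp\Pi\|\ge s\ell-\omega^{1/4}\ell\,(1+2C_0/\eta)>s\ell/2=C_0\ell/L .
\]

Let $\mathcal P$ be the event that the range of $\Pi$ contains an $L$-peaked vector. It depends only on $X'$, which is independent of $X^\sharp$. Given $X'$ outside $\mathcal P$, Proposition \ref{prop:coarse} applies with $v_i=\Pi u_i$ and $R=\ell/L$, provided $\omega\le L^{-2}$. Then $\|\Pi X^\sharp\Pi\|>C_0\ell/L$ has conditional probability at most $e^{-3q}$. Using \eqref{eq:coarse} for $X^\sharp$ and $X'$,
\[
\tfrac12\Pb(\mathcal B)\le3e^{-3q}+\Pb(\mathcal P,\ \|X'\|\le C_0\ell).
\]
On $\mathcal P$, Proposition \ref{prop:seed} gives $\varpi\{\xi:|\Pi\xi|\ge\gamma\}\ge e^{-\eta q}/k$. Integrating Proposition \ref{prop:power} against $\varpi$ therefore gives $\Pb(\mathcal P,\|X'\|\le C_0\ell)\le4ke^{-(1-\eta)q}$. With \eqref{eq:coarse} for $X$, we conclude that
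\[
\Pb\big(\lambda_{\max}(X)\ge(1+6\eta)\ell\big)\le\epsilon_0:=15k\,e^{-(1-\eta)q}.
\]

\textbf{Sampling without replacement.} Let $F(A)=\big(\lambda_{\max}(\varsigma(A-I))-(1+6\eta)\ell\big)_+$. H\"older's inequality, Proposition \ref{prop:coarse}, $k\le e^q$ and $\epsilon_0\ge e^{-q}$ give
\[
\E F\Big(\sum_iN_iA_i\Big)\le333\,\ell\,k^{1/(2q)}\epsilon_0^{1-1/(2q)}\le333\,e\,\ell\,\epsilon_0 .
\]
Let $\Gamma'$ be the sum of $A_i$ over $\rho$ independent uniform indices. The Poisson sample consists of a Poisson$(\rho)$ number of such indices, and the integer $\rho$ is a median of this number \cite{choi}. Adding a point can only increase $F$ if $\varsigma=1$, and can only decrease it if $\varsigma=-1$. In both cases $\E F(\Gamma')\le2\,\E F(\sum_iN_iA_i)$.

Following \cite{hoeffding}, extend the set of indices in $\Gamma'$ uniformly to a set $\Omega$ of size $\rho$. By symmetry, $\Omega$ is uniform and $\E[\Gamma'\mid\Omega]=\Gamma$. Since $F$ is convex, $\E F(\Gamma)\le\E F(\Gamma')$. Markov's inequality at level $\eta\ell$, for both signs, now gives
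\[
\Pb(\|\Gamma-I\|>\delta)\le C\eta^{-1}k\,e^{-(1-\eta)q}
\]
with an absolute constant $C\ge1$. This bound is trivially true in the excluded case $k>e^q$.

By Lemma \ref{lem:J}, $(1-\eta)q\ge(1-15\eta)\rho J(\delta)-1$ and $\rho J(\delta)\ge C_\eta/3$. For large $C_\eta$ the bound is thus at most $ke^{-(1-16\eta)\rho J(\delta)}$. Renaming $\eta$ proves Theorem \ref{thm:one}.

For Theorem \ref{thm:rip}, apply Theorem \ref{thm:one} to each graph with $\eta/(1+\eta)$ in place of $\eta$. With probability at least $1-\epsilon$, both $\|\Gamma_\bullet-I\|\le\delta_\bullet$. Then $\delta^*\le(1+\delta_r)(1+\delta_c)-1\le\delta$. \qed

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:limit}}\label{app:lower}

We use the classical change of measure and truncated second moment methods. Let $\eta\le1/3$. Here $o(1)$ denotes a quantity that tends to zero as $C_\eta\to\infty$ with $\eta$ fixed, uniformly in all other parameters.

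Put $\ell=(1+3\eta)\delta\le2$ and $q=\rho J(\ell)$. By Lemma \ref{lem:J}, $C_\eta/3\le q\le(1+3\eta)^2\rho J(\delta)$. Let $x$ and $\beta$ attain $q=\min_x\sup_\beta[\beta\ell-H_x(\beta)]$. Put $a_i=\ip{u_i}{x}^2$ and $w_i=e^{\beta a_i}$. Optimality gives $H_x'(\beta)=\ell$, so $H_x(\beta)\le\beta\ell/2$ by \eqref{eq:h}. Consequently
\[
\theta\sum_ia_iw_i=1+\ell,\qquad\beta\le\frac{2q}\ell,\qquad\theta\sum_i(w_i-1)=\beta+H_x(\beta)\le\frac{4q}\ell,\qquad w_i\le e^{4\nu^2J(\delta)/\delta}.
\]

Let $\theta'=(1-\eta\delta/2)\theta$. Let the $N_i$ be independent Poisson variables, with means $\theta'$ under $\Pb$ and means $\theta'w_i$ under $\mathbb Q$. With $S=\sum_iN_ia_i$, the likelihood ratio is $\Lambda=\exp(\beta S-\theta'\sum_i(w_i-1))$. Under $\mathbb Q$, the hypotheses give the following.
\begin{itemize}
\item The mean of $S$ is $(1-\eta\delta/2)(1+\ell)\ge1+\delta+3\eta\delta/2$, and its variance is at most $3\nu^2/\rho=o(\delta^2)$.
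\item The mean of $\log\Lambda$ is $(1-\eta\delta/2)q$. If $S$ is within $\eta\delta/2$ of its mean, then $\Lambda\le\Lambda_0:=e^{(1+\eta)q}$.
\item Repeated points contribute $\sum_i(N_i-1)_+a_i$ to $S$. This has mean at most $\sum_i(\theta w_i)^2a_i\le3\theta\max_iw_i=o(\delta)$.
\item The total $\sum_iN_i$ is Poisson, with mean at most $(1-\eta\delta/2)\rho+4q/\ell=(1-\eta\delta/2+o(\delta))\rho$. Its variance is $o(\rho^2\delta^2)$.
\end{itemize}
By the Chebyshev and Markov inequalities, the event
\[
\mathcal E=\Big\{\sum_iN_i\le\rho,\quad\sum_{i:N_i\ge1}a_i>1+\delta,\quad\Lambda\le\Lambda_0\Big\}
\]
has $\mathbb Q(\mathcal E)=1-o(1)$. Under $\Pb$, extend the set of occupied nodes uniformly to a set $\Omega$ of size $\rho$ if it has at most $\rho$ elements, and draw $\Omega$ afresh otherwise. Then $\Omega$ is uniform, and $\lambda_{\max}(\Gamma)>1+\delta$ on $\mathcal E$. Hence
\[
\Pb(\lambda_{\max}(\Gamma)>1+\delta)\ge\Pb(\mathcal E)\ge(1-o(1))/\Lambda_0 .
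\]

Now let $U$ be transitive. For each permutation $g$ in the group, $(a_{g(i)})_i$ arises from another unit vector. Define $\Lambda_g$ and $\mathcal E_g$ accordingly, and let $\bar\Lambda$ be the average of $\Lambda_g1_{\mathcal E_g}$ over the group. Then $\E\bar\Lambda=1-o(1)$. Moreover $\E\Lambda_g\Lambda_{g'}=e^{b_{gg'}}$, where $b_{gg'}=\theta'\sum_i(w_{g(i)}-1)(w_{g'(i)}-1)\ge0$. Thus
\[
\E[\Lambda_g1_{\mathcal E_g}\Lambda_{g'}1_{\mathcal E_{g'}}]\le\min\{\Lambda_0,e^{b_{gg'}}\}\le1+\Lambda_0b_{gg'} .
\]
By transitivity, the average of $b_{gg'}$ is $\frac{\theta'}n\big(\sum_i(w_i-1)\big)^2\le16q^2/(\rho\ell^2)\le q^2/k$. Cauchy--Schwarz gives
\[
\Pb(\lambda_{\max}(\Gamma)>1+\delta)\ge\Pb(\bar\Lambda>0)\ge\frac{1-o(1)}{1+q^2\Lambda_0/k}.
\]
For large $C_\eta$ we have $2\le q^2\le e^{\eta q}$. Since $q\le(1+3\eta)^2\rho J(\delta)$, renaming $\eta$ proves both parts of Theorem \ref{thm:lower}.

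For the corollary, note that $\nu_\bullet^2=k_\bullet$, $J_\bullet(\delta_\bullet)\to0$ and $k_\bullet J_\bullet(\delta_\bullet)=o(\log k_\bullet)$. So for each fixed $\eta$ and small fixed $\zeta>0$, the hypotheses of Theorems \ref{thm:one} and \ref{thm:lower} eventually hold at the levels $(1\pm\zeta)\delta_\bullet$. Lemma \ref{lem:J} gives $J((1+\zeta)\delta)\ge(1+\zeta)J(\delta)$ and $J((1-\zeta)\delta)\le(1-\zeta)J(\delta)$. Taking $\eta$ arbitrarily small compared with $\zeta$, we find that both $\lambda_{\max}(\Gamma_\bullet)-1$ and $\|\Gamma_\bullet-I\|$ tend to $\delta_\bullet$ in probability. The claim follows from
\[
\lambda_{\max}(\Gamma_r)\lambda_{\max}(\Gamma_c)-1\le\delta^*\le(1+\|\Gamma_r-I\|)(1+\|\Gamma_c-I\|)-1 .
\]
\qed

\end{document}
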